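\documentclass{article}

\usepackage{hyperref,url}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{question}{Question}

\title{Grouped Satisficing Paths to Equilibrium: a One-Variable Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Along a grouped satisficing path, a group of players may revise its strategies only when one of its members is not best responding. Fu, Huang, Wang and Wang \cite{2025grouped} proved that such a path leads from every joint strategy to an equilibrium, provided that the strategy sets are convex and compact, the payoffs are continuous and partially analytic, and every sub-game has an equilibrium. This paper gives a short elementary proof of their theorem. The proof changes one coordinate at a time, and it needs only that a nonzero analytic function on $[0,1]$ is continuous and has finitely many zeros. No topology is placed on the strategy sets, so the hypotheses of compactness and joint continuity can be deleted. The path obtained has at most as many steps as there are groups, and this bound is sharp.
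\end{abstract}

\section{Introduction}

Many algorithms in multi-agent reinforcement learning follow the rule ``win-stay, lose-shift'': a best responding agent keeps its strategy, while the others are free to experiment. The sequences of joint strategies allowed by this rule are called satisficing paths \cite{2023paths}. Such an algorithm can arrive at an equilibrium only if some satisficing path does.

A general existence theorem for these paths is due to Fu, Huang, Wang and Wang \cite[Theorem~2]{2025grouped}. It applies the rule to groups of players, and thereby covers finite-state Markov games. Its proof passes through closedness of best response sets, the Baire category theorem, analytic continuation from open subsets of a product space, a characterization of local minima, and a minimization over infinite paths. This suggests the following question.

\begin{question} \label{question}
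Can a grouped satisficing path to an equilibrium be constructed directly, without using the topology of the strategy sets?
\end{question}

\textbf{Contributions.} $1)$ Question~\ref{question} is answered affirmatively. The whole argument consists of Lemma~\ref{lemma:exchange}, Theorem~\ref{theorem:merge} and Theorem~\ref{theorem:existence}, each proved in a few lines and without appeal to earlier results on games. $2)$ The theorem of \cite{2025grouped} is obtained without its compactness and continuity hypotheses. $3)$ The construction comes with a sharp bound on the number of steps.

Section~\ref{section:formalization} fixes the notation. Section~\ref{section:perturbation} shows how two sets of unsatisfied players can be merged. Section~\ref{section:existence} deduces the existence theorem and applies it to Markov games. Section~\ref{section:discussion} compares the argument with the earlier ones.

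\textbf{Related work.} Yongacoglu, Arslan and Y\"uksel \cite{2023paths} introduced satisficing paths and studied them in symmetric and in two-player Markov games. Yongacoglu, Arslan, Pavel and Y\"uksel \cite{2024paths} proved that paths to equilibrium exist in the mixed extension of every finite game. Their plan is to enlarge the set of unsatisfied players for as long as possible and then jump to an equilibrium of a sub-game. That plan, with the step count it implies, is borrowed here. They justify the jump by showing that its target is a limit of joint strategies at which the unsatisfied players remain unsatisfied.

Groups, partial analyticity and the treatment of a Markov game as a grouped game all come from \cite{2025grouped}. The idea of excluding persistent ties by an identity theorem along a segment is also not new: it is used for polynomials in \cite{2024paths}, and coordinate by coordinate for analytic functions in \cite{2025grouped}. Some hypothesis beyond sub-game equilibria is needed, as a finite example in \cite{2024acyclic} shows. What this paper adds is the exchange argument of Section~\ref{section:perturbation}, which replaces both the limit argument of \cite{2024paths} and the topological part of \cite{2025grouped}.

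\section{Formalization} \label{section:formalization}

The notions below are those of \cite{2025grouped} with $\epsilon=0$, written in terms of unsatisfied players.

\subsection{Pure strategy game}

A pure strategy game $G=(I,(S_i)_{i\in I},(g_i)_{i\in I})$ has a finite player set $I$, non-empty strategy sets $S_i$, and payoffs $g_i:S\to\mathbb{R}$, where $S=\prod_{i\in I}S_i$. For $s\in S$ and $a\in S_i$, the joint strategy $(a,s_{-i})$ is $s$ with its $i$-th coordinate replaced by $a$.

\begin{definition} \label{definition:unsatisfied}
The set of unsatisfied players at $s\in S$, that is, of players who are not best responding, is
\begin{equation}
U(s)=\{i\in I \mid g_i(a,s_{-i})>g_i(s) \text{ for some } a\in S_i\}.
\end{equation}
The joint strategy $s$ is an equilibrium if $U(s)=\varnothing$.
\end{definition}

\subsection{Grouped satisficing path}

A group set $P$ is a partition of $I$, and its blocks are called groups. A group is satisfied at $s$ if it is disjoint from $U(s)$. Let $N(s)$ be the number of groups satisfied at $s$, and let $J(s)$ be the union of the other groups. Note that $U(s)\subseteq J(s)$.

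\begin{definition} \label{definition:path}
The set of admissible successors of $s$ is
\begin{equation}
T(s)=\{x\in S \mid x_k=s_k \text{ for all } k\notin J(s)\}.
\end{equation}
A sequence $(s^t)_{t=0}^L$ is a grouped satisficing path with $L$ steps if $s^{t+1}\in T(s^t)$ for all $t<L$. When all groups are singletons, it is called a satisficing path.
\end{definition}

\subsection{Two hypotheses}

\begin{definition} \label{definition:analytic}
Let each $S_i$ be a convex subset of a real vector space. A function $f:S\to\mathbb{R}$ is partially analytic if, for all $x\in S$, $j\in I$ and $b,b'\in S_j$, the function $\lambda\mapsto f((1-\lambda)b+\lambda b',x_{-j})$ is real analytic on $[0,1]$.
\end{definition}

If $g_i$ is partially analytic, then for each $a\in S_i$ so is the gain function
\begin{equation}
d_{i,a}(x)=g_i(a,x_{-i})-g_i(x).
\end{equation}
Indeed, along a segment in one coordinate both terms are analytic, the first being constant when that coordinate is $i$.

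\begin{definition} \label{definition:sub-game}
A sub-game is the game played by a non-empty union $J$ of groups when the other players are frozen at some $s\in S$. Thus it has an equilibrium exactly when some $e\in S$ agrees with $s$ outside $J$ and satisfies $U(e)\cap J=\varnothing$.
\end{definition}

\section{Perturbation properties} \label{section:perturbation}

All the analysis in the proof is contained in Lemma~\ref{lemma:exchange}. It gives two joint strategies a common $j$-th coordinate while preserving one property of each. Theorem~\ref{theorem:merge} then follows by a finite argument.

\begin{lemma} \label{lemma:exchange}
In a pure strategy game $G$, let each $S_i$ be convex and each $g_i$ partially analytic. Let $f$ be partially analytic, and let $x,z\in S$ with $f(x)\neq0$. Then for every $j\in I$ there exists $c\in S_j$ such that
$$
f(c,x_{-j})\neq0 \quad\text{and}\quad U(c,z_{-j})\supseteq U(z).
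$$
\end{lemma}

Any $c=(1-\lambda)z_j+\lambda x_j$ with $\lambda>0$ small enough will do. The verification is in Appendix~\ref{appendix:exchange}.

\begin{theorem} \label{theorem:merge}
In a pure strategy game $G$ with group set $P$, let each $S_i$ be convex and each $g_i$ partially analytic. Then for every $s\in S$ and $y\in T(s)$ there exists $z\in T(s)$ with
$$
U(z)\supseteq U(s)\cup U(y).
$$
\end{theorem}

\begin{proof}
Fix $i\in U(s)$. It suffices to find an element of $T(s)$ at which all players in $U(y)\cup\{i\}$ are unsatisfied, since one can then take it as the new $y$ and treat the next member of $U(s)$. Choose $a\in S_i$ with $d_{i,a}(s)>0$.

\textbf{Breaking the tie.} Consider the pairs $(x,z)\in T(s)\times T(s)$ such that
$$
d_{i,a}(x)\neq0 \quad\text{and}\quad U(z)\supseteq U(y).
$$
One such pair is $(s,y)$. Take a pair whose members differ in the fewest coordinates. If $x_j\neq z_j$, then $j\in J(s)$, and Lemma~\ref{lemma:exchange} gives another such pair $((c,x_{-j}),(c,z_{-j}))$ with one difference fewer. Hence $x=z$, and so $g_i(a,z_{-i})\neq g_i(z)$.

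\textbf{Taking the worse strategy.} Apply Lemma~\ref{lemma:exchange} in coordinate $i$ to the function $g_i(\cdot)-g_i(z)$ and the joint strategies $(a,z_{-i})$ and $z$. It gives $z'=(c,z_{-i})$ with $g_i(z')\neq g_i(z)$ and $U(z')\supseteq U(z)\supseteq U(y)$. Since $i\in J(s)$, both $z$ and $z'$ lie in $T(s)$. They differ only in coordinate $i$, so player $i$ is unsatisfied at the one where $g_i$ is smaller. That one is the required element.
\end{proof}

\begin{remark} \label{remark:minimum}
Theorem~1 of \cite{2025grouped} states that $N(s)\leq N(y)$ for all $y\in T(s)$ if and only if every group satisfied at $s$ is satisfied throughout $T(s)$. This too follows at once. The ``if'' part is trivial. Conversely, if such a group is not satisfied at some $y\in T(s)$, then the $z$ of Theorem~\ref{theorem:merge} has $N(z)<N(s)$.
\end{remark}

\section{Existence of paths} \label{section:existence}

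The next statement contains \cite[Theorem~2]{2025grouped}. There it is assumed in addition that each $S_i$ is compact in a topological vector space and that each $g_i$ is continuous, and no bound on $L$ is given.

\begin{theorem} \label{theorem:existence}
In a pure strategy game $G$ with group set $P$, let each $S_i$ be convex and each $g_i$ partially analytic, and let every sub-game have an equilibrium. Then every $s\in S$ is the start of a grouped satisficing path $(s^t)_{t=0}^L$ such that $s^L$ is an equilibrium and $L\leq N(s)+1$.
\end{theorem}

\begin{proof}
Use strong induction on $N(s)$. If $s$ is an equilibrium, take $L=0$. Otherwise $J(s)\neq\varnothing$, and the sub-game of $J(s)$ provides $e\in T(s)$ with $U(e)\cap J(s)=\varnothing$. If $e$ is an equilibrium of $G$, take the path $(s,e)$.

If it is not, then $U(e)$ meets a group that is satisfied at $s$. Theorem~\ref{theorem:merge} gives $z\in T(s)$ with $U(z)\supseteq U(s)\cup U(e)$, and therefore $N(z)<N(s)$. By induction, a path with at most $N(z)+1\leq N(s)$ steps leads from $z$ to an equilibrium. Put $s$ in front of it.
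\end{proof}

\begin{remark} \label{remark:sharp}
Unless $s$ is an equilibrium, $N(s)<\vert P\vert$. So $\vert P\vert$ steps always suffice, and they can be necessary. Take singleton groups, $I=\{1,\ldots,n\}$, $S_i=[0,1]$ and $g_i(s)=-(s_i-s_{i-1})^2$, where $s_0$ stands for the constant $1$. Each sub-game has an equilibrium, in which its players copy their predecessors, and the only equilibrium of $G$ is $(1,\ldots,1)$. On a satisficing path from $(0,\ldots,0)$, induction on $t$ gives $s_i^t=0$ for all $i>t$. Hence $n$ steps are needed.
\end{remark}

The main application in \cite{2025grouped} also becomes shorter, as no continuity estimate is required. A finite-state Markov game has a finite player set $I$, a finite state set $\Omega$, finite action sets $A_i$, and discount factors $\gamma_i\in[0,1)$. Its rewards and transition probabilities depend on the state and the joint action. A stationary strategy $\pi_i$ assigns to each state an element of the probability simplex $\Delta A_i$. It is a best response to $\pi_{-i}$ if no other stationary strategy gives player $i$ a larger expected discounted reward from any initial state. Equilibria and satisficing paths are understood with respect to these best responses.

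\begin{corollary} \label{corollary:markov}
In a finite-state Markov game, every stationary joint strategy is joined to a stationary equilibrium by a satisficing path with at most $\vert I\vert$ steps.
\end{corollary}

The proof is in Appendix~\ref{appendix:markov}. It uses the reduction of \cite{2025grouped}, with Cramer's rule in place of the power series estimates made there.

\begin{remark}
The case of a single state is the theorem of \cite{2024paths}. Strategies that recall the last $k$ joint actions are covered, as in \cite{2025grouped}, by adding those actions to the state.
\end{remark}

\section{Discussion} \label{section:discussion}

The difficulty in Theorem~\ref{theorem:existence} is that a move which unsettles a new group may satisfy an old one, which then loses its freedom to move. The earlier proofs go to an extremal joint strategy and study the topology of its set of successors, through limit points in \cite{2024paths} and through interiors of closed sets in \cite{2025grouped}. Theorem~\ref{theorem:merge} repairs the move instead: finitely many changes of a single coordinate make the old players unsatisfied again. For this reason the proof needs no open or closed sets of joint strategies, no category theorem and no infinite paths.

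The weaker hypotheses admit new games. Strategy sets may be unbounded, and payoffs may be discontinuous. For instance, let two players choose from $[0,1]$ and share the payoff $s_1s_2/(s_1^2+s_2^2)$, defined as $0$ at the origin. This payoff is partially analytic but not continuous. Copying the opponent is always a best response, so every sub-game has an equilibrium and Theorem~\ref{theorem:existence} applies.

\textbf{Open problems.} It is asked in \cite{2025grouped} whether the theorem holds for $\epsilon$-best responses with $\epsilon>0$. The present proof does not decide this, because the loss of payoff created in Theorem~\ref{theorem:merge} may be smaller than $\epsilon$. Under which conditions can that loss be bounded from below?

\textbf{Conclusion.} Convex strategy sets, partially analytic payoffs and equilibria in all sub-games are enough to connect every joint strategy to an equilibrium by a grouped satisficing path with at most $\vert P\vert$ steps. The proof needs only analytic functions of one real variable.

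\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lemma:exchange}} \label{appendix:exchange}

\begin{proof}
Put $c_\lambda=(1-\lambda)z_j+\lambda x_j\in S_j$ for $\lambda\in[0,1]$. The analytic function $\lambda\mapsto f(c_\lambda,x_{-j})$ is nonzero at $\lambda=1$, so it has finitely many zeros in $[0,1]$. For each $k\in U(z)$ choose $a_k\in S_k$ with $d_{k,a_k}(z)>0$. The finitely many functions $\lambda\mapsto d_{k,a_k}(c_\lambda,z_{-j})$ are analytic and positive at $\lambda=0$, hence positive near $0$. So $c=c_\lambda$ has both properties for every sufficiently small $\lambda>0$.
\end{proof}

\section{Proof of Corollary~\ref{corollary:markov}} \label{appendix:markov}

\begin{proof}
For a stationary joint strategy $\pi$, let $M_\pi$ be the transition matrix on $\Omega$, and let $r_{i,\pi}\in\mathbb{R}^\Omega$ be the vector of expected one-step rewards of player $i$. The vector of expected discounted rewards is
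$$
V_{i,\pi}=\sum_{t\geq0}\gamma_i^tM_\pi^t\,r_{i,\pi}=(\mathrm{Id}-\gamma_iM_\pi)^{-1}r_{i,\pi}.
$$
Let $H$ be the pure strategy game with player set $I\times\Omega$ and groups $\{i\}\times\Omega$, in which $(i,\omega)$ chooses $\pi_i(\omega)\in\Delta A_i$ and receives $V_{i,\pi}(\omega)$.

\textbf{The payoffs are partially analytic.} The entries of $M_\pi$ and $r_{i,\pi}$ are polynomials in $\pi$. By Cramer's rule, $V_{i,\pi}(\omega)$ is a polynomial divided by $\det(\mathrm{Id}-\gamma_iM_\pi)$. This determinant never vanishes, since $M_\pi$ is stochastic and $0\leq\gamma_i<1$.

\textbf{The group of $i$ is satisfied exactly when $\pi_i$ is a best response.} If $\pi_i$ is a best response, then no $(i,\omega)$ can gain. For the converse, every $\pi'=(\pi_i',\pi_{-i})$ satisfies the standard policy improvement identity
\begin{equation} \label{equation:improvement}
V_{i,\pi'}-V_{i,\pi}=\sum_{t\geq0}\gamma_i^tM_{\pi'}^t\,\delta_{\pi'},
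\qquad
\delta_{\pi'}=r_{i,\pi'}+\gamma_iM_{\pi'}V_{i,\pi}-V_{i,\pi},
\end{equation}
as one checks by multiplying by $\mathrm{Id}-\gamma_iM_{\pi'}$. The entry $\delta_{\pi'}(\omega)$ depends on $\pi_i'$ only through $\pi_i'(\omega)$, and it vanishes when $\pi_i'(\omega)=\pi_i(\omega)$. If $\pi_i$ is not a best response, Equation~\ref{equation:improvement} gives $\pi'$ and $\omega$ with $\delta_{\pi'}(\omega)>0$. Reset $\pi_i'$ to $\pi_i$ at all other states. Then $\delta_{\pi'}$ is positive at $\omega$ and zero elsewhere, so $V_{i,\pi'}(\omega)>V_{i,\pi}(\omega)$ by Equation~\ref{equation:improvement}. Thus $(i,\omega)$ is unsatisfied.

\textbf{Every sub-game has an equilibrium.} Freezing some groups, and averaging the rewards and transitions over their actions, leaves a finite-state Markov game among the remaining players. By Fink's theorem \cite{1964equilibrium}, every such game has a stationary joint strategy in which each player's strategy is optimal from every initial state. This is an equilibrium of the sub-game of $H$.

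Theorem~\ref{theorem:existence} and Remark~\ref{remark:sharp} now give a grouped satisficing path to an equilibrium of $H$ with at most $\vert I\vert$ steps. By the second step above, it is a satisficing path to a stationary equilibrium of the Markov game.
\end{proof}

\end{document}
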